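# A Short Proof of Robust Traceability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dwork, Smith, Steinke, Ullman, and Vadhan (FOCS 2015) proved that approximate one-way marginals reveal membership in a dataset. Given $d=O(n^2\log(1/\delta))$ distorted marginals of $n$ individuals, and one reference sample from the population, an inner-product test recognizes some member of the dataset with probability at least $1-\delta$. It accuses an outsider with probability at most $\delta$.

We prove this theorem in about a page, for the same attack, mechanisms, and distributions. Once the reference sample is averaged out, accuracy bounds the contribution of each attribute from below by a function of that attribute's data alone. These lower bounds are independent however the mechanism correlates its errors, so the concentration theorem for dependent scores in the original analysis is not needed.

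## 1 Introduction

Why can a mechanism not hide its input by coordinating its errors across many statistics? This is the central question in the analysis of *tracing* attacks, which decide from published statistics whether a target individual belongs to a dataset.

Homer *et al.* [HSR+08] showed how to trace from exact attribute frequencies. Bun, Ullman, and Vadhan [BUV14] used fingerprinting codes [Tar08] to trace from distorted frequencies, for a specially designed population known to the attacker. The main theorem of Dwork *et al.* [DSS+15] unites these results. It allows arbitrary distortion of bounded size and any sufficiently smooth distribution over populations, and the attacker needs only one reference sample.

Their proof first shows that each attribute contributes positively, in expectation, to the score of the dataset. It then shows that the sum of the contributions concentrates. The second step is the long one, because the mechanism sees all attributes at once and can make the contributions dependent.

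In this paper we remove the mechanism from the calculation before the dependence matters. What remains is two identities about coin flips and the usual proof of a Chernoff bound.

### 1.1 Model and Assumptions

The model and definitions are those of [DSS+15]. Numbered references to that paper are to its full version of January 8, 2018.

**Distributional Assumption.** A vector $p\in[-1,1]^d$ is drawn from a product distribution $\mathcal D=\rho_1\times\dots\times\rho_d$. Let $\mathcal P_p$ be the product distribution on $\{\pm1\}^d$ with mean $p$. Given $p$, the rows $x_1,\dots,x_n$ of the dataset $x$, an outsider $y$, and a reference sample $z$ are independent draws from $\mathcal P_p$. Superscripts index attributes, so $x^j\in\{\pm1\}^n$ is a column. We write $\bar x=\frac1n\sum_i x_i$.

**Definition 1** (Strong Distribution; [DSS+15, Definition 5]). Draw $p\sim\rho$, and let $U$ be the sum of $n+1$ signs that, given $p$, are independent with mean $p$. Put
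$$h(u)=\frac{(n+1+u)(n+1-u)}{2(n+1)}\,\mathbb P[U=u].$$
The distribution $\rho$ is *$(\xi,n)$-strong* if
$$\sum_{t\in\{-n,-n+2,\dots,n\}}|h(t-1)-h(t+1)|\le\xi,$$
and *$\xi$-strong* if this holds for every $n$.

**Accuracy of the Mechanism.** A mechanism is a randomized map $\mathcal M:\{\pm1\}^{n\times d}\to[-1,1]^d$, with output $q=\mathcal M(x)$. It is *$\alpha$-accurate* if $\|q-\bar x\|_\infty\le\alpha$ always holds [DSS+15, Definition 4]. It is *symmetric* if it uses $x$ only through $\bar x$.

**The Attacker.** The attacker sees a target's data, $q$, and $z$, and answers IN or OUT. It does not know $p$, $\mathcal D$, or $\mathcal M$.

### 1.2 Our Results

We give a new proof of the following theorem, in which $\mathcal A$ is the attack of Section 1.3.

**Theorem 2** (Main). *Let $\alpha\ge0$, $\gamma>0$, $\delta\in(0,1)$, and*
$$d\ge 64\,n^2\ln(1/\delta)/\gamma^2 .$$
*Suppose each $\rho_j$ is $(\xi,n)$-strong with $\mathbb E_{p\sim\rho_j}[1-p^2]\ge\gamma+\alpha\xi$, and $\mathcal M$ is $\alpha$-accurate. Then*
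$$\mathbb P[\mathcal A(y,q,z)=\mathrm{IN}]\le\delta
\qquad\text{and}\qquad
\mathbb P[\exists i\in[n]\ \ \mathcal A(x_i,q,z)=\mathrm{IN}]\ge1-\delta .$$
*If $\mathcal M$ is also symmetric, then $\mathbb P[\mathcal A(x_i,q,z)=\mathrm{IN}]\ge1-\delta$ for every $i\in[n]$.*

This is Theorem 1 of [DSS+15] in its formal version (their Propositions 2, 12, and 13), with an explicit constant. Fixing $\alpha$ and $\gamma$ gives the informal version. The entire proof is in Sections 2.1–2.3.

**Other Notions of Accuracy.** The informal statement in [DSS+15] also mentions a second smoothness condition, designed for $\ell_1$ error. In addition, their introduction describes accuracy as a bound on conditional bias. Section 3 adapts the argument to both, so these readings of the theorem are covered too. We do not treat their separate results on large reference pools and Gaussian data.

### 1.3 Description of the Attack

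The attack is unchanged from [DSS+15].

> $\mathcal A(y,q,z)$: answer IN if $\langle y-z,q\rangle>\tau:=\sqrt{8d\ln(1/\delta)}$, and OUT otherwise.

We call $\langle y-z,q\rangle$ the *score* of $y$.

### 1.4 Comparison with Previous Work

- **The original proof.** Completeness in [DSS+15] rests on an expectation bound for arbitrary functions of a column (Lemma 6, Corollary 7, Proposition 10) and a concentration theorem for dependent sums (Theorem 36). The latter is proved in Lemmas 39–42 by Hölder's inequality, symmetrization, randomized rounding, and an induction on conditional exponential moments. We keep their soundness argument and the two calculations underlying their expectation bound, which we reprove as Lemma 4. Display (2) below replaces everything else.

- **Fingerprinting codes.** Our exponential-moment argument follows Tardos [Tar08]; see also [ŠVCT06]. The use of $e^v\le1+v+v^2$, and the idea of fixing the data and charging each column for the worst allowed answer, come from his proof. That proof concerns one prior and a tracer who knows $p$, and it needs first- and second-moment estimates specific to that prior. Here the second-order term is a constant, and the first-order term is exactly what Definition 1 controls.

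- **Posterior means.** Narayanan [Nar23] splits an estimator into the empirical statistic plus an error, and replaces the unknown parameter by its posterior mean. He uses this to bound an expected score under a conjugate prior. We use the same split pointwise in each column, which is what produces independence.

- **Simplified privacy lower bounds.** The fingerprinting lemma of [BSU17], presented in [KU20], bounds an expected score under the uniform prior. Other priors are treated in [PTU24, LT24]. These arguments choose the prior and give the population to the attacker. Feldman, Lyu, and Talwar [FLT26] obtain short lower bounds from mutual information instead of tracing. We know of no proof of Theorem 2 itself among these simplifications.

**A Step That Is No Longer Needed.** Proposition 10 of [DSS+15] asserts that the expected contribution of a column stays positive after conditioning on the outputs in the other columns. For an $\alpha$-accurate mechanism this can fail. Take $n$ even and output $\bar x$, except that the second coordinate is shifted by a tiny amount exactly when $\bar x^1=0$. Conditioned on seeing the shift, $q^1=0$, so the first column contributes nothing. Our proof does not use this assertion, and shows that the theorem is unaffected.

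## 2 Tracing with a Single Reference Sample

### 2.1 Soundness Analysis

**Proposition 3** (Soundness). *For every $\mathcal D$ and $\mathcal M$, we have $\mathbb P[\mathcal A(y,q,z)=\mathrm{IN}]\le\delta$.*

*Proof.* Given $p$ and $q$, the $d$ terms $q^j(y^j-z^j)$ are independent, have mean zero, and lie in $[-2,2]$. By Hoeffding's inequality [Hoe63], such a sum exceeds $\tau$ with probability at most $e^{-\tau^2/(8d)}=\delta$. □

### 2.2 Correlation Analysis

For each column define
$$r^j=\mathbb E[\bar x^j-z^j\mid x^j]\in[-2,2].$$
This is the gap between the sample mean and the posterior mean of $p^j$. The likelihood of $x^j$ depends only on $\bar x^j$, so $r^j$ is a function of $\bar x^j$.

**Lemma 4.** *For every column, with the superscript omitted,*
$$n\,\mathbb E[\bar x\,r]=\mathbb E[1-p^2]
\qquad\text{and}\qquad
n\,\mathbb E|r|=\sum_{t\in\{-n,-n+2,\dots,n\}}|h(t-1)-h(t+1)|.$$

*Proof.* We have $\mathbb E[\bar x\,r]=\mathbb E[\bar x(\bar x-z)]=n^{-2}\sum_{i,k}\mathbb E[x_i(x_k-z)]$. The terms with $i\ne k$ vanish, and each of the other $n$ terms equals $\mathbb E[1-p^2]$.

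For the second identity let $T=n\bar x$ and $U=T+z$. The $n+1$ signs are exchangeable, so given $U=u$ we have $z=\pm1$ with probability $\frac{n+1\pm u}{2(n+1)}$. Hence
$$h(u)=(n+1+u)\,\mathbb P[U=u,\,z=-1]=(n+1-u)\,\mathbb P[U=u,\,z=1].$$
Using the first form at $u=t-1$ and the second at $u=t+1$,
$$\begin{aligned}
h(t-1)-h(t+1)&=(t+n)\,\mathbb P[T=t,\,z=-1]+(t-n)\,\mathbb P[T=t,\,z=1]\\
&=\mathbb E[(T-nz)\mathbf 1_{T=t}]=n\,\mathbb E[r\,\mathbf 1_{T=t}].
\end{aligned}$$
Since $r$ is constant on $\{T=t\}$, taking absolute values and summing over $t$ gives the claim. □

### 2.3 Completeness Analysis

**Proposition 5** (Completeness). *Under the hypotheses of Theorem 2, $\mathbb P[\langle\bar x-z,q\rangle\le\tau]\le\delta$. If $\mathcal M$ is symmetric, the same holds with any $x_i$ in place of $\bar x$.*

*Proof.* Let $w^j=\bar x^jr^j-\alpha|r^j|$. This depends on column $j$ alone, so $w^1,\dots,w^d$ are independent. Accuracy and Lemma 4 give, respectively,
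$$q^jr^j\ge w^j\ \text{ always},\qquad\text{and}\qquad \mathbb E[w^j]\ge\gamma/n. \tag{1}$$

Let $\lambda=\gamma/(16n)\le1/16$ and $c=1+4\lambda^2$. Since $e^v\le1+v+v^2$ for $|v|\le1$, we have $0<e^{-\lambda s}\le c-\lambda s$ for $|s|\le2$. Therefore
$$\begin{aligned}
\mathbb E\,e^{-\lambda\langle\bar x-z,q\rangle}
&\le\mathbb E\prod_j\bigl(c-\lambda q^j(\bar x^j-z^j)\bigr)\\
&=\mathbb E\prod_j\bigl(c-\lambda q^jr^j\bigr)\\
&\le\mathbb E\prod_j\bigl(c-\lambda w^j\bigr)\\
&\le(c-\lambda\gamma/n)^d=(1-12\lambda^2)^d.
\end{aligned}\tag{2}$$
For the second line, condition on $(x,q)$. The triples $(p^j,x^j,z^j)$ are independent, and $q$ is computed from $x$ and independent coins. So the $z^j$ remain independent, each with its conditional law given $x^j$. The third line uses the first part of (1) and the positivity of the factors. The fourth uses the second part of (1) and the independence of the $w^j$.

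The hypothesis on $d$ says that $\ln(1/\delta)\le4\lambda^2d$, so $\tau\le8\lambda d$. By Markov's inequality,
$$\mathbb P[\langle\bar x-z,q\rangle\le\tau]\le e^{\lambda\tau-12\lambda^2d}\le e^{-4\lambda^2d}\le\delta. \tag{3}$$

If $\mathcal M$ is symmetric, write $x_i$ for $\bar x$ in the first line of (2), and condition on $(\bar x,q)$ instead. The differences $x_i^j-z^j$ are then independent with means $r^j$, so the remaining lines are unchanged. □

*Proof of Theorem 2.* The quantity $\langle\bar x-z,q\rangle$ is the average of the scores of $x_1,\dots,x_n$. When it exceeds $\tau$, so does one of those scores. Now apply Propositions 3 and 5. □

### 2.4 Interpreting Strong Distributions

Lemma 4 gives Definition 1 a statistical meaning: *$\rho$ is $(\xi,n)$-strong exactly when the expected distance between the sample mean and the posterior mean is at most $\xi/n$.* An error of size $\alpha$ can therefore cancel at most $\alpha\xi/n$ of the correlation $\mathbb E[1-p^2]/n$ carried by the exact answer.

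For example, let $\rho$ be uniform on $[-1,1]$. Then $U$ is uniform on its $n+2$ values, so $h$ rises from $0$ to less than $1/2$ and falls back to $0$. Thus $\rho$ is $1$-strong, and $\mathbb E[1-p^2]=2/3$. Theorem 2 applies with $\alpha=\gamma=1/3$ and $d\ge576\,n^2\ln(1/\delta)$.

## 3 Extensions

Nothing in this section is needed for Theorem 2. Each extension reuses (2) and (3) with a different choice of $w^j$.

For $u\in\{\pm1\}^n$ with mean $\bar u$, let $P_p(u)=\prod_i\frac{1+u_ip}{2}$. For a polynomial $g$, let $\Lambda(g)=\mathbb E_{p\sim\rho}[(1-p^2)g'(p)]$. Since $(1-p^2)u_i=(u_i-p)(1+u_ip)$, the product rule gives $(1-p^2)\frac{d}{dp}P_p(u)=n(\bar u-p)P_p(u)$. So for any function $f$ of a single column,
$$n\,\mathbb E[f(x)\,r]=n\,\mathbb E[f(x)(\bar x-z)]=\Lambda(g),\qquad\text{where } g(p)=\sum_uf(u)P_p(u). \tag{4}$$
This is the derivative identity of [SU15] and [DSS+15, Lemma 16].

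### 3.1 Robustness: Mechanisms with $\ell_1$-Bounded Error

**Definition 6** (Robustly Strong Distribution; [DSS+15, Definition 26]). The distribution $\rho$ is *$(\eta,\kappa)$-robustly strong* if $\Lambda(g)+\frac1\eta\mathbb E|g(p)-p|\ge\kappa$ for every polynomial $g:[-1,1]\to[-1,1]$.

**Proposition 7** (Robust Completeness). *Let $\alpha,\gamma,\eta>0$. Suppose each $\rho_j$ is $(\eta,\gamma+\alpha/\eta)$-robustly strong and $d\ge64(n+1/\eta)^2\ln(1/\delta)/\gamma^2$. Then for every mechanism,*
$$\mathbb P\bigl[\|q-p\|_1>\alpha d\ \text{ or }\ \exists i\ \mathcal A(x_i,q,z)=\mathrm{IN}\bigr]\ge1-\delta .$$

Taking $g(p)=p$ and $g=0$ in Definition 6 shows that $\gamma+\alpha/\eta\le1$ and $\alpha\le1$. In particular $1/\eta\le1/\alpha$, so for constant $\alpha$ the required dimension is again $O(n^2\log(1/\delta)/\gamma^2)$.

*Proof.* Let $b=1+1/(\eta n)$. For $a\in[-1,1]$ define
$$s^j(a)=\frac1b\left(a(\bar x^j-z^j)+\frac{|a-p^j|-\alpha}{\eta n}\right)\in[-2,2],
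\qquad w^j=\min_{a\in[-1,1]}\mathbb E[s^j(a)\mid x^j].$$
Let $f(x^j)$ attain the minimum, and let $g$ be as in (4). By (4), Jensen's inequality, and Definition 6,
$$bn\,\mathbb E[w^j]\ge\Lambda(g)+\tfrac1\eta\bigl(\mathbb E|g(p^j)-p^j|-\alpha\bigr)\ge\gamma .$$
Given $(x,q)$, the variables $s^j(q^j)$ are independent, with means at least $w^j$. So (2) and (3) apply with $s^j(q^j)$ in place of $q^j(\bar x^j-z^j)$ and $\gamma/b$ in place of $\gamma$. They show that $\sum_js^j(q^j)>\tau$ with probability at least $1-\delta$. If this holds and $\|q-p\|_1\le\alpha d$, then $\langle\bar x-z,q\rangle>b\tau\ge\tau$. □

### 3.2 Mechanisms with Bounded Bias

Following [DSS+15, Section 1.1], say that $\mathcal M$ has *conditional bias at most $\alpha$* if, for every $j$ and every fixed $p\in[-1,1]^d$,
$$\bigl|\mathbb E[q^j\mid x^{-j},q^{-j}]-p^j\bigr|\le\alpha\quad\text{almost surely}.$$
Here the superscript $-j$ denotes all columns other than $j$.

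**Proposition 8** (Completeness for Bounded Bias). *Let $\alpha,\gamma>0$ and $d\ge64n^2\ln(1/\delta)/\gamma^2$. Suppose each $\rho_j$ either is $\xi$-strong with $\mathbb E[1-p^2]\ge\gamma+\alpha\xi$, or is $(\eta,\gamma+\alpha/\eta)$-robustly strong. Then the conclusions of Theorem 2 hold for every $\mathcal M$ with conditional bias at most $\alpha$.*

*Proof.* Fix $j$. Let $I_s=[s-\alpha,s+\alpha]\cap[-1,1]$, and let $K$ be the set of continuous $g$ with $g(s)\in I_s$ for all $s\in[-1,1]$.

*The worst bias.* Every polynomial $g\in K$ has $\Lambda(g)\ge\gamma$. In the robustly strong case this is immediate. In the $\xi$-strong case, let $g_N(p)=\mathbb E[g(\bar x)\mid p]$ for a column of $N$ signs. By (4) and Lemma 4, $\Lambda(g_N)=N\,\mathbb E[g(\bar x)r]\ge\gamma$. The Bernstein polynomials $g_N$ have degree at most $\deg g$ and converge pointwise to $g$. Hence their coefficients converge, and $\Lambda(g_N)\to\Lambda(g)$.

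In particular $0\notin K$, so $\alpha<1$. Thus the convex set $K$ contains the sup-norm ball of radius $\alpha/2$ about $s\mapsto(1-\alpha/2)s$. Since $\Lambda$ is linear and bounded below on the polynomials in this ball, it is bounded in the sup norm. By the Weierstrass and Riesz theorems, $\Lambda(g)=\int g\,d\nu$ for a finite signed measure $\nu$. Because $K$ is convex with nonempty interior, its polynomials are dense in it, so $\int g\,d\nu\ge\gamma$ for all $g\in K$.

Let $g^*(s)$ be the lower endpoint of $I_s$ on the positive set of a Hahn decomposition of $\nu$, and the upper endpoint elsewhere. Approximating $g^*$ in $L^1(|\nu|)$ by continuous functions, clipped into $I_s$, gives $\int g^*d\nu\ge\gamma$.

*The variables $w^j$.* Since $\mathbb E[1-p^2]\ge\gamma>0$, every column $u$ has positive probability. On the event $x^j=u$, set
$$w^j=\frac{1}{n\,\mathbb P[x^j=u]}\int g^*(s)P_s(u)\,d\nu(s).$$
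Then $\mathbb E[w^j]\ge\gamma/n$. Replacing $g^*(s)$ by $s\in I_s$ can only increase the integral. Evaluating $\Lambda$ on the polynomial $sP_s(u)$ therefore gives
$$w^j\le\mathbb E\bigl[(1-(p^j)^2)/n+p^j(\bar x^j-p^j)\mid x^j\bigr]\le3 .$$
Hence $c-\lambda w^j>0$, with $c$ and $\lambda$ as in Proposition 5.

*The comparison.* Let $\mathbb E_s$ denote expectation with $p^j$ fixed at $s$. For bounded $H=H(x,q)$ we have $\mathbb E_s[H]=\sum_uP_s(u)\,\mathbb E[H\mid x^j=u]$. So for any bounded $F=F(x^{-j},q^{-j})\ge0$, identity (4) and the definition of $w^j$ give
$$n\,\mathbb E\bigl[F\,(q^jr^j-w^j)\bigr]=\int\bigl(\mathbb E_s[Fq^j]-g^*(s)\,\mathbb E_s[F]\bigr)\,d\nu(s)\ge0 .$$
The inequality holds by the choice of $g^*$, because the bias assumption and $|q^j|\le1$ put $\mathbb E_s[Fq^j]$ in $\mathbb E_s[F]\cdot I_s$.

We can now pass from the second line of (2) to the third one factor at a time, taking $F$ to be the product of the other factors. The rest of the proof of Theorem 2 is unchanged. □

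**Remark 9.** For bounded bias, being $(\xi,n)$-strong at the given $n$ alone is not enough. Let $n=3$, let every $\rho_j$ be the point mass at $0$, and let $q^j=x_1^jx_2^jx_3^j$. The bias is at most $\max_{|p|\le1}|p^3-p|<2/5$. Each $\rho_j$ is $(3/2,3)$-strong, and $\mathbb E[1-p^2]=\gamma+\alpha\xi$ with $\alpha=\gamma=2/5$. Yet $(x_i,q,z)$ has the same distribution as $(y,q,z)$, so no attack can tell a member from an outsider.
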